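\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal{U}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{The Exact Limiting Rate of Three-Server RAID-4 Coded Caching with Linear Placement or Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two data servers each hold half of a library of $N$ files, and a parity server holds their bitwise XOR. They broadcast on separate channels to $K$ users, each of which caches a fraction $\lambda\in(0,1)$ of the library. The pairing schemes of Luo et al.\ and Cheng et al.\ bring the load per server down to about half of the single-server Maddah-Ali--Niesen rate, and pairing cannot go lower. We construct a binary linear scheme with coded placement that serves every request, for all $K$ and $N$, at any rate above
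\[
\rho(\lambda)=\frac{2-7\lambda+\sqrt{\lambda^2+20\lambda+4}}{12\lambda}.
\]
For fixed $\lambda$ and $K,N\to\infty$, we prove that $\rho(\lambda)$ is optimal among all schemes whose placement or delivery is linear, even if only symmetric requests have to be served. In this limit the factor $1/2$ is replaced by a factor between $1/3$ and $2/5$. For unrestricted codes we prove the lower bound $\frac25(1-\lambda)$, which is exact when $\lambda\ge 1-\frac1{2K}$, and we extend this bound to more servers.
\end{abstract}

\section{Introduction}
Caches filled in quiet hours can relieve a network in busy hours. Maddah-Ali and Niesen \cite{MN} showed that coding increases this benefit, because one broadcast can then serve several users who want different files. With one server, $N$ files and $K$ caches of size $M=\lambda N$, their scheme (the MN scheme) transmits
\[
R_{MN}=\frac{K-t}{t+1}
\]
files when $t=K\lambda$ is an integer. For $N\ge K$ this is optimal under uncoded placement \cite{WTP,YMA}. Coded placement is known to help when there are few files \cite{CFL,TC}.

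Several multi-server models have been studied. In \cite{SMK} every server holds the whole library, and in \cite{MGL} every file is spread over the servers. We consider the RAID-4 model of Luo, Aggarwal and Peleato \cite{LAP}, in which files are kept whole. Servers $A$ and $B$ hold $N/2$ files each, and server $P$ holds their XORs. The rate is the largest load of a server. If files could be striped, three servers would reach $R_{MN}/3$ \cite{LAP}. With whole files, Luo et al.\ combined MN messages in pairs. For symmetric requests, in which half of the users ask for files of each data server, they obtained $(\frac12+\frac16\Delta)R_{MN}$, where $\Delta$ is the fraction of unpaired messages. Cheng, Zhang, Jiang and Wei \cite{CZJW} reduced $\Delta$ for odd $t$ and asked for still better pairings. Luo et al.\ also adapted the coded placement of \cite{TC}, which is aimed at small caches and $N\le K$.

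In this paper we ask how far the rate itself can fall. Put
\begin{equation}\label{eq-Lambda}
\Lambda(R)=\frac{2(1+R)}{(1+2R)(2+3R)},\qquad R\ge0 .
\end{equation}
This function decreases strictly from $1$ to $0$, and its inverse is the function $\rho(\lambda)$ of the abstract. We prove the following.
\begin{itemize}
\item Every rate above $\rho(\lambda)$ is achieved by a scheme that uses only XORs, for all $K$, $N$ and all requests (Theorem \ref{th-ach}). For every integer $t$ with $4\le t<K$, we have $\rho(\lambda)<\frac12R_{MN}$, so the scheme beats even a perfect pairing.
\item For fixed $\lambda$ and $K,N\to\infty$, no scheme with linear placement or linear delivery does better, even on symmetric requests (Theorem \ref{th-conv}).
\item Every scheme, linear or not, has rate at least $\frac25(1-\lambda)$, and this is attained for $\lambda\ge1-\frac1{2K}$ (Theorem \ref{th-gen}).
\end{itemize}
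Table \ref{tab-rates} compares the rates. The gain has two costs: the caches hold coded bits, and files are split into more packets than in \cite{LAP,CZJW}.

\begin{table}[h]
\centering
\caption{Rates per server as $K,N\to\infty$}\label{tab-rates}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\lambda$ & $1/10$ & $1/3$ & $1/2$ & $2/3$ & $9/10$\\\hline
Perfect pairing, $\frac12R_{MN}$ & $4.500$ & $1.000$ & $0.500$ & $0.250$ & $0.056$\\\hline
$\rho(\lambda)$ & $3.126$ & $0.737$ & $0.379$ & $0.194$ & $0.044$\\\hline
$\rho(\lambda)/R_{MN}$ & $0.347$ & $0.369$ & $0.379$ & $0.387$ & $0.397$\\\hline
\end{tabular}
\end{table}

Section \ref{sec-pre} gives the model and the earlier results. Section \ref{sec-scheme} presents the scheme and Section \ref{sec-conv} the matching bound. Section \ref{sec-gen} treats unrestricted codes and more servers, and Section \ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}
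\subsection{The three-server system}
Write $[m]=\{1,\dots,m\}$ and $N=2n$. The files $A_1,\dots,A_n,B_1,\dots,B_n$ are independent and uniform in $\mathbb F_2^F$. Servers $A$, $B$ and $P$ store $(A_r)_{r\in[n]}$, $(B_r)_{r\in[n]}$ and $(A_r+B_r)_{r\in[n]}$ respectively. User $k$ stores a function $Z_k$ of the library with at most $\lambda NF$ bits. Then each user requests one file. Each server, knowing all requests, broadcasts a function of its own content with at most $RF$ bits. We write $X$ for the three messages together. User $k$ must recover its file from $(Z_k,X)$ without error.

We call $R$ the rate. Optimal rates are infima over all $F$, and entropies are measured in units of $F$ bits. The placement is \emph{linear} if every $Z_k$ is $\mathbb F_2$-linear in the library. The delivery is \emph{linear} if $X$ is $\mathbb F_2$-linear for every request. This covers codes that are linear over an extension of $\mathbb F_2$.

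\subsection{The schemes in \cite{LAP} and \cite{CZJW}}
Both schemes use the uncoded MN placement. They replace suitable pairs of MN messages by one message from each server. An unpaired message costs two transmissions.

\begin{theorem}[\cite{LAP,CZJW}]\label{th-old}
For integer $t$ and symmetric requests, the rate $(\frac12+\frac16\Delta)R_{MN}$ is achievable, where $\Delta\ge0$ is the fraction of unpaired messages. One can take $\Delta=0$ for even $t$ and $\Delta\le\frac13$ for odd $t$.
\end{theorem}

For odd $t$ and large $K$, the pairing in \cite{CZJW} improves the bound on $\Delta$ to about $\frac1{27}$ at $\lambda=\frac13,\frac23$ and to about $0$ at $\lambda=\frac12$.

\subsection{Research motivation}
The following count is only a heuristic, but it explains \eqref{eq-Lambda}. With many users, a user who knows a fraction $p$ of some data can expect to profit from a fraction $p$ of a broadcast about that data.

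Suppose that a cache determines a fraction $p$ of $A$ once $B$ is revealed, and conversely. Given $B$, only two servers say anything new, which suggests $1-p\le 2Rp$. Without this help, a user lacks a fraction $2(1-\lambda)-(1-p)$ of $A$ and can use all three servers, which suggests $1+p-2\lambda\le3R\lambda$.

Uncoded placement has $p=\lambda$, and then the first inequality gives the factor $\frac12$. Coded placement allows $p>\lambda$. Equality in both inequalities gives $\lambda=\Lambda(R)$. The difficulty is to reach both equalities with one placement, for every mixture of requests to $A$ and $B$, when the third server holds only sums.

\section{Improved scheme for three servers}\label{sec-scheme}
\begin{theorem}\label{th-ach}
For every rational $R>0$, every $K$ and every even $N$, there is a scheme with linear placement and linear delivery that has $\lambda=\Lambda(R)$ and serves all requests at rate $R$.
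\end{theorem}

The bits of a file will be indexed by a product set with one factor per user. Such index sets are familiar from array codes with optimal repair \cite{YB}. As in \cite{LAP}, a data server also transmits parts of files that nobody has requested.

\subsection{Bundles and placement}
Choose positive integers $g,h$ with $g$ even and $h=3Rg$. Choose a finite set $\Sigma$, partitioned into $\Sigma_1$, $\Sigma_*$ and $\Sigma_0$, with
\[
|\Sigma_1|:|\Sigma_*|:|\Sigma_0|=2:3R:2R(2+3R).
\]
Then
\begin{equation}\label{eq-count}
h|\Sigma_1|=2g|\Sigma_*|,\qquad
h\,|\Sigma_1\cup\Sigma_*|=\tfrac32g|\Sigma_0|,\qquad
\frac{|\Sigma_1|+\frac23|\Sigma_*|}{|\Sigma|}=\Lambda(R).
\end{equation}

Let $\mathcal I$ be the set of arrays $\omega=(\omega_{k,i})$ over $\Sigma$, with $k\in[K]$ and $i\in[3]$. We read $i$ modulo $3$. A \emph{block} is a function $\mathcal I\to\mathbb F_2$, and a \emph{bundle} is a triple $\by=(y_1,y_2,y_3)$ of blocks. The \emph{$k$-mark} of the entry $y_i(\omega)$ is $\omega_{k,i}$.

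Let $\sigma_k$ rotate row $k$ of an array, so that $(\sigma_k\omega)_{k,i+1}=\omega_{k,i}$, and leave the other rows fixed. The three entries
\[
y_i(\omega),\qquad y_{i+1}(\sigma_k\omega),\qquad y_{i+2}(\sigma_k^2\omega)
\]
have the same $k$-mark, and we call them a \emph{$k$-orbit}. The $k$-orbits partition the entries of a bundle. Let $\phi_k(\by)$ consist of
\begin{itemize}
\item every entry whose $k$-mark is in $\Sigma_1$;
\item the pairwise sums within every $k$-orbit whose $k$-mark is in $\Sigma_*$.
\end{itemize}
The map $\phi_k$ is linear. The three pairwise sums of an orbit take two bits to store. So by \eqref{eq-count}, $\phi_k(\by)$ takes a fraction $\Lambda(R)$ of the size of $\by$.

Take $F=3g|\mathcal I|$. For each $r\in[n]$, split $A_r$ into blocks $A_{r,a}^{1},A_{r,a}^{2},A_{r,a}^{3}$ with $a\in[g]$, and split $B_r$ in the same way. Define
\begin{equation}\label{eq-uv}
\begin{split}
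\bu_{r,a}&=\bigl(A^3_{r,a},\ A^1_{r,a}+A^3_{r,a},\ B^1_{r,a}\bigr),\\
\bv_{r,a}&=\bigl(A^2_{r,a},\ B^2_{r,a}+B^3_{r,a},\ B^3_{r,a}\bigr).
\end{split}
\end{equation}
User $k$ stores $\phi_k(\bu_{r,a})$ and $\phi_k(\bv_{r,a})$ for all $r$ and $a$. Hence $\lambda=\Lambda(R)$.

\subsection{Delivery}
Call a bundle $\by$ \emph{admissible} if server $A$ can compute $y_1$, server $B$ can compute $y_3$, and server $P$ can compute $y_1+y_2+y_3$. An admissible bundle can be conveyed to all users with one block from each server. The bundles in \eqref{eq-uv} are admissible, since their blocks sum to $A^1_{r,a}+B^1_{r,a}$ and $A^2_{r,a}+B^2_{r,a}$. A sum of admissible bundles is admissible.

We need two operations on bundles. For $j\in[K]$, $i\in[3]$ and $\mu,\nu\in\Sigma$, the operator $E_{j,i}^{\mu,\nu}$ acts on each of the three blocks by
\[
(E_{j,i}^{\mu,\nu}y)(\omega)=
\begin{cases}
y(\omega\text{ with }\omega_{j,i}\text{ replaced by }\nu)&\text{if }\omega_{j,i}=\mu,\\
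0&\text{otherwise.}
\end{cases}
\]
For a transposition $\tau$ of $[3]$, put $(\tau\omega)_{k,i}=\omega_{k,\tau(i)}$ for all $k$, and define $\by^\tau$ by $y^\tau_i(\omega)=y_{\tau(i)}(\tau\omega)$.

\begin{lemma}\label{le-ops}
(a) The operator $E_{j,i}^{\mu,\nu}$ preserves admissibility. For $k\ne j$, $\phi_k(\by)$ determines $\phi_k(E_{j,i}^{\mu,\nu}\by)$.

(b) The bundles $\bu_{r,a}^{(12)}$ and $\bv_{r,a}^{(23)}$ are admissible. For every $k$ and every transposition $\tau$, $\phi_k(\by)$ determines $\phi_k(\by^\tau)$.
\end{lemma}
\begin{proof}
(a) The same linear map is applied to all three blocks, so admissibility is preserved. The map reads and changes only row $j$ of the index. So each $k$-orbit of the image is either zero or a copy of a $k$-orbit of $\by$ with the same $k$-mark.

(b) Server $A$ can compute the first two blocks of $\bu_{r,a}$, and server $B$ can compute the last two blocks of $\bv_{r,a}$. The sum of the three blocks is only reindexed. This gives admissibility. The map $(i,\omega)\mapsto(\tau(i),\tau\omega)$ preserves $k$-marks. It takes $k$-orbits to $k$-orbits, because $\tau(i+1)=\tau(i)-1$ and $\tau\sigma_k=\sigma_k^{-1}\tau$.
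\end{proof}

Suppose that user $k$ requests $A_r$, and omit $r$ from the notation. By \eqref{eq-count} we can fix bijections
\begin{align*}
f_1&:[h]\times(\Sigma_1\cup\Sigma_*)\to\bigl(\{\bv_a:a\in[g]\}\cup\{\bu_a:a\le g/2\}\bigr)\times\Sigma_0,\\
f_2&:[h]\times(\Sigma_1\cup\Sigma_*)\to\bigl(\{\bu_a:a\in[g]\}\cup\{\bu_a^{(12)}:a>g/2\}\bigr)\times\Sigma_0,\\
f_3&:[h]\times\Sigma_1\to\{\bu_a,\bv_a:a\in[g]\}\times\Sigma_* .
\end{align*}
We call the bundles listed on the right the \emph{sources} of user $k$. For $s\in[h]$ put
\begin{equation}\label{eq-x}
\bx_k^s=\sum_{i=1}^3\ \sum_{(\mu,\by,\nu):\,f_i(s,\mu)=(\by,\nu)}E_{k,i}^{\mu,\nu}\,\by .
\end{equation}
If user $k$ requests $B_r$, define $\bx_k^s$ in the same way, after exchanging the indices $1$ and $3$ and the letters $\bu$ and $\bv$. In particular, $\bv_a^{(23)}$ replaces $\bu_a^{(12)}$.

The servers convey the $h$ admissible bundles
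\[
\bx^s=\sum_{j=1}^K\bx_j^s,\qquad s\in[h].
\]
Each server sends $h$ blocks and a file has $3g$ blocks, so the rate is $R$.

\subsection{Decoding}
\begin{proof}[Proof of Theorem \ref{th-ach}]
Let user $k$ request $A_r$. A request for $B_r$ is handled by the exchange just described. Below, marks and orbits are $k$-marks and $k$-orbits.

By Lemma \ref{le-ops}, the cache determines $\phi_k(\bx_j^s)$ for all $j\neq k$. Subtracting these from $\phi_k(\bx^s)$, the user obtains $\phi_k(\bx_k^s)$ for every $s$. The cache also determines $\phi_k$ of every source.

Consider the entry of $\bx_k^s$ in block $i$ at index $\omega$, and let $\mu=\omega_{k,i}$ be its mark. The terms of \eqref{eq-x} that come from $f_{i'}$ with $i'\ne i$ do not change $\omega_{k,i}$. So they contribute a sum of source entries with the same mark $\mu$. The terms that come from $f_i$ contribute nothing if $f_i(s,\mu)$ is undefined. If $f_i(s,\mu)=(\by,\nu)$, they contribute the single entry $y_i(\omega')$, where $\omega'$ is $\omega$ with $\omega_{k,i}$ replaced by $\nu$. We call this the \emph{new entry}. The user now proceeds in three steps.

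\emph{Step 1.} The user knows the entries of $\bx_k^s$ in block $3$ with marks in $\Sigma_1$, and all source entries with marks in $\Sigma_1$. Subtraction gives the corresponding new entries. Since $f_3$ is onto, these are all entries with marks in $\Sigma_*$ in the third blocks of all $\bu_a$ and $\bv_a$. Every orbit meets the third block, so the cached sums give the other two entries of each such orbit. The user now knows all source entries with marks in $\Sigma_1\cup\Sigma_*$. This includes those of $\bu_a^{(12)}$, since transposition preserves marks.

\emph{Step 2.} The map $f_3$ is undefined on $[h]\times\Sigma_*$. So an entry of $\bx_k^s$ in block $3$ with mark in $\Sigma_*$ is a sum of source entries found in Step 1, and the user can compute it. The sums in $\phi_k(\bx_k^s)$ give the rest of its orbit. The user now knows all entries of $\bx_k^s$ with marks in $\Sigma_1\cup\Sigma_*$.

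\emph{Step 3.} From those entries in blocks $1$ and $2$, the user subtracts known source entries and obtains the new entries. Since $f_1$ is onto, this completes the first block of every $\bv_a$, and of $\bu_a$ for $a\le g/2$. Since $f_2$ is onto, it completes the second block of every $\bu_a$, and of $\bu_a^{(12)}$ for $a>g/2$. The second block of $\bu_a^{(12)}$ is the first block of $\bu_a$, reindexed.

By \eqref{eq-uv}, the user has $A^2_{r,a}$, $A^3_{r,a}$ and $A^1_{r,a}+A^3_{r,a}$ for all $a$, and hence $A_r$.
\end{proof}

\begin{example}\rm
Take $g=h=2$, $|\Sigma_1|=|\Sigma_0|=2$ and $|\Sigma_*|=1$. Then $\lambda=\frac8{15}$ and $R=\frac13$ for any number of users. At this cache size a perfect pairing has rate $\frac7{17}$ for $K=30$, and its rate tends to $\frac7{16}$ as $K$ grows.
\end{example}

\begin{corollary}\label{co-compare}
Let $0<\lambda<1$ and $\rho=\rho(\lambda)$. Every rate above $\rho$ is achievable, and
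\begin{equation}\label{eq-ratio}
\rho=\frac{2+2\rho}{5+6\rho}\cdot\frac{1-\lambda}{\lambda},\qquad \frac13<\frac{2+2\rho}{5+6\rho}<\frac25 .
\end{equation}
If $t=K\lambda$ is an integer with $t\ge4$, then $\rho<\frac12R_{MN}$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th-ach} to rational $R>\rho$, for which $\Lambda(R)<\lambda$. The identity is a rearrangement of $\lambda=\Lambda(\rho)$. It gives $\rho<\frac{2(K-t)}{5t}$, and $\frac2{5t}\le\frac1{2(t+1)}$ for $t\ge4$.
\end{proof}

\section{A matching lower bound}\label{sec-conv}
\begin{theorem}\label{th-conv}
For every $\lambda\in(0,1)$ and $\varepsilon>0$ there is a $K_0$ with the following property. Let $K,N\ge K_0$ be even. If a scheme with cache fraction $\lambda$ has linear placement or linear delivery and serves all symmetric requests at rate $R$, then $R\ge\rho(\lambda)-\varepsilon$. When $K\le N$, it is enough that the scheme serves the symmetric requests for $K$ distinct files.
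\end{theorem}

A cache may mix many files, and it may cover some parts of the library more densely than others. We therefore sort the library by how densely it is cached. This is the standard construction behind the Harder--Narasimhan filtration \cite{HN} and the principal partition of a submodular function. The telescoping of mutual information used below is familiar from single-server converses such as \cite{WBW}.

\subsection{Sorting the library by cache density}
Let $\Omega$ be the space of linear forms in the bits of the library. We regard a subspace $W\subseteq\Omega$ as a random variable, so $H(W)=\dim W/F$. Each file is such a subspace, as are the contents $A$ and $B$ of the data servers, and $\Omega=A\oplus B$. For a nonempty set $\U$ of users put
\[
c(W)=\frac{H(\Omega\mid W)}{n},\qquad m_\U(W)=\frac1{n|\U|}\sum_{k\in\U}H(Z_k\mid W).
\]
Both functions are nonincreasing in $W$. For arbitrary caches, the dimension formula and the submodularity of entropy give
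\begin{equation}\label{eq-sub}
\begin{split}
c(V+W)+c(V\cap W)&=c(V)+c(W),\\
m_\U(V+W)+m_\U(V\cap W)&\le m_\U(V)+m_\U(W).
\end{split}
\end{equation}
For $C\in\{0,A,B\}$ and $\theta\ge0$ define
\[
\psi_{\U,C}(\theta)=\max_{W\supseteq C}\ \bigl(c(W)-\theta\, m_\U(W)\bigr).
\]

\begin{lemma}\label{le-chain}
There is a largest maximizer $W_{\U,C}(\theta)$. It equals $C$ at $\theta=0$ and is nondecreasing in $\theta$. The function $\psi=\psi_{\U,C}$ is nonnegative, nonincreasing, continuous and piecewise linear. For all but finitely many $\theta$,
\begin{equation}\label{eq-der}
m_\U(W_{\U,C}(\theta))=-\psi'(\theta),\qquad c(W_{\U,C}(\theta))=\psi(\theta)-\theta\psi'(\theta).
\end{equation}
\end{lemma}
\begin{proof}
Write $m=m_\U$. Let $V$ and $W$ be maximizers at $\theta$ and $\theta'\ge\theta$ respectively. By \eqref{eq-sub} and the optimality of $V$,
\[
\theta'\bigl(m(W)-m(V+W)\bigr)\ge\theta\bigl(m(V\cap W)-m(V)\bigr)\ge c(V\cap W)-c(V)=c(W)-c(V+W).
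\]
So $V+W$ is a maximizer at $\theta'$. This gives the existence and monotonicity of the largest maximizer. At $\theta=0$ the only maximizer is $C$. The remaining claims hold because $\psi$ is the maximum of finitely many nonincreasing affine functions, one of which ($W=\Omega$) is zero.
\end{proof}

Call $V$ \emph{$(\theta,\U)$-closed} if
\[
\theta\bigl(m_\U(V)-m_\U(U)\bigr)\le c(V)-c(U)\qquad\text{for all subspaces }U\supseteq V .
\]
Any maximizer of $c-\theta m_\U$ over the subspaces that contain a given subspace is $(\theta,\U)$-closed. For the broadcast $X$ of a fixed request, put
\[
J_\U(V)=\frac1{|\U|}\sum_{k\in\U}I(X;Z_k\mid V).
\]
The next lemma is the only place where linearity is used. For linear placement it rests on an entropy form of the Brascamp--Lieb inequality for finite groups \cite{Christ}. We include the short proof, which follows the induction of \cite{BCCT}.

\begin{lemma}\label{le-BL}
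Suppose that the placement or the delivery is linear. If $V$ is $(\theta,\U)$-closed and $V\subseteq V'$, then
\[
\theta\bigl(J_\U(V)-J_\U(V')\bigr)\le I(X;V'\mid V).
\]
\end{lemma}
\begin{proof}
\emph{Linear delivery.} Here $X$ is a subspace, and $J_\U(W)=n\bigl(m_\U(W)-m_\U(W+X)\bigr)$. Put $U=(V+X)\cap V'$. Applying \eqref{eq-sub} to $V+X$ and $V'$ gives
\[
J_\U(V)-J_\U(V')\le n\bigl(m_\U(V)-m_\U(U)\bigr),\qquad n\bigl(c(V)-c(U)\bigr)=I(X;V'\mid V).
\]
The claim follows because $V$ is closed.

\emph{Linear placement.} Here each $Z_k$ is a subspace. For subspaces $Z$ and $V_0\subseteq V_1\subseteq V_2$ we have
\begin{equation}\label{eq-split}
I(X;Z\cap V_2\mid V_0)\le I(X;Z\cap V_1\mid V_0)+I(X;Z\cap V_2\mid V_1).
\end{equation}
Indeed, $(V_0+(Z\cap V_2))\cap V_1=V_0+(Z\cap V_1)$. So $Z\cap V_2$ and $V_1$ are independent given $V_0+(Z\cap V_1)$. Hence $I(X;Z\cap V_2\mid V_0+(Z\cap V_1))\le I(X;Z\cap V_2\mid V_1)$, and the chain rule gives \eqref{eq-split}.

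We claim that, for any subspaces $V\subseteq V'$, weights $w_k\ge0$ that satisfy
\begin{equation}\label{eq-BLhyp}
\sum_kw_kH(Z_k\cap U\mid V)\le H(U\mid V)\qquad\text{whenever }V\subseteq U\subseteq V'
\end{equation}
also satisfy
\begin{equation}\label{eq-BLcon}
\sum_kw_kI(X;Z_k\cap V'\mid V)\le I(X;V'\mid V).
\end{equation}
We use induction on $\dim V'-\dim V$. Discard every $k$ with $Z_k\cap V'\subseteq V$, since it contributes to neither sum. If no index remains, there is nothing to prove. For the remaining indices, the choice $U=V+(Z_k\cap V')$ shows that $w_k\le1$. So the allowed weights form a polytope, and it suffices to treat its vertices.

Suppose that at a vertex \eqref{eq-BLhyp} is tight for some $U$ strictly between $V$ and $V'$. Then the hypothesis holds for the pair $(V,U)$, and by subtraction also for $(U,V')$. Adding the two conclusions and using \eqref{eq-split} gives \eqref{eq-BLcon}. Otherwise, the only nontrivial constraint of \eqref{eq-BLhyp} that can be tight is the one with $U=V'$. The vertex then has at most one nonzero weight. That weight is at most $1$, so \eqref{eq-BLcon} holds. This proves the claim.

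For $U\supseteq V$ we have $H(Z_k\cap U\mid V)=H(Z_k\mid V)-H(Z_k\mid U)$. So closedness gives \eqref{eq-BLhyp} with $w_k=\theta/|\U|$ for $k\in\U$. Finally, \eqref{eq-split} for $V\subseteq V'\subseteq\Omega$ gives
\[
I(X;Z_k\mid V)-I(X;Z_k\mid V')\le I(X;Z_k\cap V'\mid V),
\]
and the lemma follows from \eqref{eq-BLcon}.
\end{proof}

\subsection{Choosing a hard request}
For $D\in\{A,B\}$ put
\[
d_{\U,D}(W)=\frac1{n|\U|}\sum_{k\in\U}H(D\mid Z_k,W)\in[0,1].
\]

\begin{lemma}\label{le-key}
For all $T,\varepsilon_1>0$ there is a $K_0$ such that the following holds. For every scheme as in Theorem \ref{th-conv} with $K,N\ge K_0$, there is a set $\U$ of users with
\[
\int_0^Td_{\U,D}\bigl(W_{\U,C}(\theta)\bigr)\,d\theta\le(1+\varepsilon_1)S+\varepsilon_1
\]
for each of the four triples $(C,D,S)=(0,A,3R)$, $(0,B,3R)$, $(B,A,2R)$, $(A,B,2R)$.
\end{lemma}
\begin{proof}
Let $Q>T$, $G\ge2$ and $b\ge1$ be integers, to be chosen at the end. Put $\eta=T/Q$, $\theta_i=i\eta$, $K_1=G^b$ and $\delta=4QG/b$. Assume $K,N\ge2K_1$.

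\emph{Step 1: groups with similar caches.} For a set $\U$ of users let
\[
\Phi(\U)=\sum_{C\in\{0,A,B\}}\ \sum_{i=1}^Q\psi_{\U,C}(\theta_i)\in[0,4Q].
\]
Split $K_1$ users into $G$ equal parts, split each part again, and continue to depth $b$. From depth $0$ to depth $b$, the average of $\Phi$ rises by at most $4Q$. So some set $\U$ in this tree, with parts $\U_1,\dots,\U_G$, satisfies
\[
\sum_{j=1}^G\bigl(\Phi(\U_j)-\Phi(\U)\bigr)\le\delta .
\]
Fix this $\U$ and write $m_j=m_{\U_j}$. Since $m_\U$ is the average of the $m_j$, the left side equals the sum over all $j$, $C$ and $i$ of the nonnegative terms
\[
\psi_{\U_j,C}(\theta_i)-(c-\theta_im_j)\bigl(W_{\U,C}(\theta_i)\bigr).
\]
Each term is therefore at most $\delta$. Now fix one of the four triples, and put $W_i=W_{\U,C}(\theta_i)$ for $0\le i\le Q$. For all $j\in[G]$, $i\in[Q]$ and $V\supseteq C$ we have shown that
\begin{equation}\label{eq-near}
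\theta_i\bigl(m_j(W_i)-m_j(V)\bigr)\le c(W_i)-c(V)+\delta .
\end{equation}

\emph{Step 2: the requested files.} Put $V_{0,i}=W_i$ and $V_{j,0}=C$. We treat $j=1,\dots,G$ in order. First give each $k\in\U_j$ in turn a file $D_{r_k}$ of server $D$. Among the files not yet given out, choose one that maximizes $\sum_{i=1}^QH(D_r\mid Z_k,V_{j-1,i})$. At most $K_1$ files are excluded, so subadditivity gives
\begin{equation}\label{eq-choice}
\sum_{i=1}^QH(D_{r_k}\mid Z_k,V_{j-1,i})\ge\frac1n\sum_{i=1}^Q\bigl(H(D\mid Z_k,V_{j-1,i})-K_1\bigr).
\end{equation}
Then, for $i=1,\dots,Q$, let $V_{j,i}$ maximize $c-(1-\eta)\theta_im_j$ over the subspaces that contain
\[
Y_{j,i}=V_{j-1,i}+V_{j,i-1}+\sum_{k\in\U_j}D_{r_k}.
\]
The spaces $V_{j,i}$ are nondecreasing in both indices, and $V_{j,i}$ is $((1-\eta)\theta_i,\U_j)$-closed.

We show that $V_{j,i}$ stays close to $W_i$. Put $e_{j,i}=c(W_i)-c(V_{j,i})\ge0$, so that $e_{0,i}=e_{j,0}=0$. Let $\ell=c(W_i)-c(Y_{j,i})$. Since $W_{i-1}\subseteq W_i$,
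\[
\ell\le e_{j-1,i}+e_{j,i-1}+K_1/n .
\]
By the optimality of $V_{j,i}$, the inequality $m_j(Y_{j,i})\le m_j(W_i)$, and \eqref{eq-near},
\[
e_{j,i}-\ell\le(1-\eta)\theta_i\bigl(m_j(Y_{j,i})-m_j(V_{j,i})\bigr)\le(1-\eta)(e_{j,i}+\delta).
\]
Thus $e_{j,i}\le(\ell+\delta)/\eta$. Induction on $i+j$ gives $e_{j,i}\le(3/\eta)^{i+j}(\delta+K_1/n)$, and so
\begin{equation}\label{eq-gamma}
e_{j,i}\le\gamma:=(3/\eta)^{Q+G}(\delta+K_1/n).
\end{equation}

\emph{Step 3: the broadcast.} Let each $k\in\U$ request $D_{r_k}$. Since $|\U|\le K/2$, this extends to a symmetric request, with distinct files if $K\le N$. Let $X$ be its broadcast. Then $H(X\mid C)\le S$, because the content of a data server determines that server's message.

A user $k\in\U_j$ decodes $D_{r_k}$, and $D_{r_k}\subseteq V_{j,i}$. Hence
\begin{equation}\label{eq-tel}
\begin{split}
H(D_{r_k}\mid Z_k,V_{j-1,i})&=I(X;D_{r_k}\mid Z_k,V_{j-1,i})\le I(X;V_{j,i},Z_k\mid V_{j-1,i})\\
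&=I(X;V_{j,i}\mid V_{j-1,i})+I(X;Z_k\mid V_{j,i}).
\end{split}
\end{equation}
For fixed $i$, the first terms in the last line sum over $j$ to at most $S$. For the second terms, put $V_{j,Q+1}=\Omega$, so that $J_{\U_j}(V_{j,Q+1})=0$. Summation by parts and Lemma \ref{le-BL} give
\[
\eta\sum_{i=1}^QJ_{\U_j}(V_{j,i})
=\sum_{i=1}^Q\theta_i\bigl(J_{\U_j}(V_{j,i})-J_{\U_j}(V_{j,i+1})\bigr)
\le\sum_{i=1}^Q\frac{I(X;V_{j,i+1}\mid V_{j,i})}{1-\eta}\le\frac S{1-\eta}.
\]
By \eqref{eq-gamma}, $H(D\mid Z_k,V_{j-1,i})\ge H(D\mid Z_k,W_i)-n\gamma$. Multiply \eqref{eq-tel} by $\eta$, sum over $i$, average over $k\in\U$, and use \eqref{eq-choice}. This gives
\[
\eta\sum_{i=1}^Qd_{\U,D}(W_i)\le\Bigl(\frac1{1-\eta}+\frac TG\Bigr)S+T\Bigl(\gamma+\frac{K_1}n\Bigr).
\]
The integrand in the lemma is nonincreasing and lies in $[0,1]$. So the integral exceeds the left side by at most $\eta$.

It remains to choose the constants. First take $Q$ and $G$ so large that $\eta\le\varepsilon_1/2$ and $\frac1{1-\eta}+\frac TG\le1+\varepsilon_1$. Then take $b$ large, and finally $K_0\ge2K_1$ large, so that $T(\gamma+K_1/n)\le\varepsilon_1/2$ whenever $2n\ge K_0$. These choices depend only on $T$ and $\varepsilon_1$.
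\end{proof}

\subsection{Combining the four bounds}
\begin{proof}[Proof of Theorem \ref{th-conv}]
Write $\rho=\rho(\lambda)$. We may assume $R\le\rho$. Put
\[
\kappa=\frac1{\lambda(1+2\rho)^2},\qquad T=\max\{4/\lambda,\,4/\kappa\},\qquad\varepsilon_1=\frac{\varepsilon}{3\rho+1}.
\]
Take $K_0$ and $\U$ from Lemma \ref{le-key}, and omit $\U$ from the notation. Each of the four integrals in that lemma is at most $S+\varepsilon$.

From \eqref{eq-der}, integration by parts and the monotonicity of $\psi_C$, we obtain
\begin{align}
\int_0^Tm(W_C(\theta))\,d\theta&\le\psi_C(0)=c(C),\label{eq-i1}\\
\int_0^Tc(W_C(\theta))\,d\theta&=2\int_0^T\psi_C(\theta)\,d\theta-T\psi_C(T)\ge2\int_0^{T/2}\psi_C(\theta)\,d\theta,\label{eq-i2}\\
\int_0^T\frac{c(W_C(\theta))}{\sqrt\theta}\,d\theta&=\frac32\int_0^T\frac{\psi_C(\theta)}{\sqrt\theta}\,d\theta-\sqrt T\,\psi_C(T)\ge\frac32\int_0^{T/4}\frac{\psi_C(\theta)}{\sqrt\theta}\,d\theta.\label{eq-i3}
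\end{align}
Put $u=c-m$, so that $u(W)$ is the average of $H(\Omega\mid Z_k,W)/n$ over $k\in\U$.

\emph{One data server revealed.} If $W\supseteq B$, then $d_A(W)=u(W)$, and the same holds with $A$ and $B$ exchanged. So the two triples with $S=2R$, together with \eqref{eq-i1} and \eqref{eq-i2}, give
\begin{equation}\label{eq-two}
\int_0^{T/2}\bigl(\psi_A(z)+\psi_B(z)\bigr)\,dz\le2R+1+\varepsilon .
\end{equation}

\emph{Nothing revealed.} For any subspace $W$ put $W'=W+B$ and $W''=A+(W\cap B)$. Then $c(W')+c(W'')=c(W)$. The chain rule gives $d_B(W)=u(W)-u(W')$. Since $W''\subseteq W+A$, it also gives $d_A(W)\ge u(W)-u(W'')$. Hence
\[
d_A(W)+d_B(W)\ge c(W)-2m(W)+m(W')+m(W'').
\]
For $z>0$, the definition of $\psi$ gives $zm(W')\ge c(W')-\psi_B(z)$ and $zm(W'')\ge c(W'')-\psi_A(z)$. Therefore
\begin{equation}\label{eq-point}
d_A(W)+d_B(W)\ge\Bigl(1+\frac1z\Bigr)c(W)-2m(W)-\frac{\psi_A(z)+\psi_B(z)}z .
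\end{equation}
Take $W=W_C(\theta)$ with $C=0$, take $z=\sqrt{\theta/\kappa}$, and integrate over $0<\theta\le T$. By the two triples with $S=3R$, the integral of the left side is at most $6R+2\varepsilon$.

On the right side, the cache size gives $m(0)\le2\lambda$, so $\psi_0(\theta)\ge2\max\{0,1-\lambda\theta\}$. Since $T\ge4/\lambda$, the integrals in \eqref{eq-i2} and \eqref{eq-i3} with $C=0$ are at least $2/\lambda$ and $4/\sqrt\lambda$ respectively. The integral in \eqref{eq-i1} is at most $2$. In the last term of \eqref{eq-point} substitute $\theta=\kappa z^2$. Since $\sqrt{T/\kappa}\le T/2$, \eqref{eq-two} bounds its integral by $2\kappa(2R+1+\varepsilon)$. Altogether,
\[
3R+2+\kappa(2R+1)+(1+\kappa)\varepsilon\ \ge\ \frac1\lambda+2\sqrt{\frac\kappa\lambda}.
\]
Now $\sqrt{\kappa/\lambda}=\kappa(1+2\rho)$, and $\lambda=\Lambda(\rho)$ gives $1/\lambda+\sqrt{\kappa/\lambda}=3\rho+2$. So the right side equals $3\rho+2+\kappa(2\rho+1)$. Hence $(3+2\kappa)(\rho-R)\le(1+\kappa)\varepsilon$, and $R\ge\rho-\varepsilon$.
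\end{proof}

\begin{corollary}\label{co-limit}
Fix $\lambda\in(0,1)$. Among schemes with linear placement or linear delivery, the optimal worst-case rate tends to $\rho(\lambda)$ as $\min\{K,N\}\to\infty$. The same holds for symmetric requests with $K$ even.
\end{corollary}
\begin{proof}
Combine Corollary \ref{co-compare} and Theorem \ref{th-conv}. If $K$ is odd, fix the request of one user and ignore that user.
\end{proof}

\section{General cases}\label{sec-gen}
We now drop linearity and allow $L\ge2$ data servers with $N/L$ files each, together with $L'\ge0$ parity servers. Files are vectors over a finite field. For each $r$, each parity server stores a linear combination, with nonzero coefficients, of the $r$th files of all data servers. This includes the one-parity and two-parity systems of \cite{LAP,CZJW}.

The bound below is an analogue of the cut-set bound at the minimum-bandwidth point of regenerating codes \cite{DGWWR}. The construction borrows the idea of one symbol for each pair of nodes from \cite{SRKR}.

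\begin{theorem}\label{th-gen}
In this system, every scheme that serves all requests satisfies
\[
R\ge\frac{2(1-\lambda)}{L+2L'+1}.
\]
The right side is the optimal rate when $1-\frac1{LK}\le\lambda\le1$.
\end{theorem}
\begin{proof}
Suppose that the contents of data servers $1,\dots,l-1$ are given. Then only $L+L'-l+1$ messages are undetermined. So each file of server $l$ has entropy at most $(L+L'-l+1)R$ given these contents and $Z_1$. The chain rule gives
\[
N(1-\lambda)\le\frac NL\sum_{l=1}^L(L+L'-l+1)R=\frac{N(L+2L'+1)}2R .
\]

For achievability, split each file into $K$ parts with $\binom L2+L(L'+1)$ positions each. Label the positions by the unordered pairs $\{l,l'\}\subseteq[L]$ and by the pairs $(l,e)$ with $l\in[L]$ and $0\le e\le L'$. User $k$ stores all parts of all files except part $k$. At a position of part $k$, let $w_1,\dots,w_L$ be the symbols of the $r$th files of the data servers. For every $r$, the user stores
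\begin{itemize}
\item at position $\{l,l'\}$, the sum $w_l+w_{l'}$ and the other $L-2$ symbols;
\item at position $(l,e)$, all symbols except $w_l$.
\end{itemize}
Thus $\lambda=1-\frac1{LK}$.

Suppose that user $k$ requests the $r$th file of server $l$. It then suffices to give it one symbol of part $k$ of the $r$th file of each server. This is position $\{l,l'\}$ from data server $l'\ne l$, position $(l,0)$ from server $l$, and position $(l,e)$ from parity server $e$. All other users can compute these symbols from their caches. So each server broadcasts the sum of its $K$ symbols, and
\[
R=\frac{2}{KL(L+2L'+1)}=\frac{2(1-\lambda)}{L+2L'+1}.
\]
Memory sharing with the point $\lambda=1$, $R=0$ gives the rest of the interval.
\end{proof}

\begin{corollary}\label{co-all}
Let $R^*$ be the optimal rate of the three-server system over all codes. For all $K$, all even $N$ and $0<\lambda<1$,
\[
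\lambda\,\rho(\lambda)<\tfrac25(1-\lambda)\le R^*\le\rho(\lambda),
\]
and $R^*=\frac25(1-\lambda)$ when $\lambda\ge1-\frac1{2K}$. The same holds for symmetric requests with $K$ even.
\end{corollary}
\begin{proof}
Take $L=2$ and $L'=1$ in Theorem \ref{th-gen}, and use Corollary \ref{co-compare}. The lower bound needs only that user $1$ may request any file, which is also true for symmetric requests.
\end{proof}

Thus, as $\lambda\to1$, the scheme of Section \ref{sec-scheme} is asymptotically optimal among all codes, uniformly in $K$ and $N$.

\section{Conclusion}\label{sec-con}
For two data servers and one XOR parity server, we determined the optimal rate under linear placement or delivery, for fixed $\lambda$ and $K,N\to\infty$. Its ratio to the MN rate is $(2+2\rho)/(5+6\rho)$. This ratio tends to the striping value $\frac13$ as $\lambda\to0$ and to $\frac25$ as $\lambda\to1$, whereas pairing stops at $\frac12$.

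Three questions remain open. We do not know whether codes that are nonlinear in both phases can beat $\rho(\lambda)$ in the limit, although Corollary \ref{co-all} bounds their gain by a factor $1/\lambda$. For more servers we have found the optimum only for large caches. Finally, our scheme splits a file into $3g|\Sigma|^{3K}$ packets, and it would be useful to know how much of the gain survives with far fewer.

\end{document}
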